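# Optimal Approximation of k-DNF Reference Classes over Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference class for a query point is a subpopulation that contains the point, is not too rare, and has small average loss. Guarantees for finding $k$-DNF reference classes are stated in terms of the number of Boolean attributes or terms. In applications, the attributes usually encode a much smaller number $s$ of categorical features. We ask for the best approximation factor that depends on $s$ alone. When the class may fall short of its target probability by a fraction $\gamma$, we achieve $(c(\gamma)+o(1))\binom sk$, where $c(\gamma)=(\gamma^{1/3}+(1-\gamma)^{1/3})^{-3}$ for $\gamma\le 1/2$ and $c(\gamma)=1/4$ for $\gamma\ge1/2$. Under the Unique Games Conjecture, the order $\binom sk$ is optimal for every $k$ and $\gamma$, and so is the leading constant when $\gamma\ge 1/2$. Under the Small-Set Expansion Hypothesis, the entire curve is optimal for $k=1$.

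## Introduction

Suppose that a lender wants to know how far to trust its model on a particular applicant. One approach is to find a large, simply described group that includes the applicant and on which the model makes few errors. Such a group is called a *reference class*. Juba (2016) and Hainline et al. (2019) posed the search for one as a learning problem, with groups described by $k$-DNFs. Juba and Li (2020) showed how to come within a factor $\tilde O(n^{k/2})$ of the best error rate on $n$ Boolean attributes.

An applicant's record is not a list of bits, however. It has a modest number $s$ of fields, such as occupation, postal code, and income. In their experiments on lending data, Juba and Li create an attribute for each value of a categorical feature, and allow a term to mention each feature only once. The number $n$ then depends on how finely the features were recorded. Replacing regions by postal codes may increase it a thousandfold without adding a feature.

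This raises a question: *how well can reference classes be approximated in terms of the number of features, however many values they take?* Some guarantee of this kind is easy to obtain. An example satisfies only $f=\binom sk$ of the terms that fix the values of $k$ features. Charging each term for all of its errors therefore overcounts by at most $f$, and the usual analysis of greedy set cover gives a factor of about $f\ln(1/\gamma)/(1-\gamma)$. This always exceeds $f$. Since the naive bound $n^k$ can be reduced to its square root, one might hope for a similar saving here.

**Our contribution** We show that only a constant-factor saving over $f$ is possible, and we identify the constant. Let

$$c(\gamma)=\begin{cases}\big(\gamma^{1/3}+(1-\gamma)^{1/3}\big)^{-3}&\text{if }0<\gamma\le 1/2,\\ 1/4&\text{if }1/2\le\gamma<1.\end{cases}$$

For fixed $k$ and $\gamma$, we give a polynomial-time algorithm with factor $(c(\gamma)+\eta)f$, for any $\eta>0$ and all sufficiently large $s$ (Theorem 5). It makes no assumption about the distribution. At $\gamma=0.1$, the leading constant falls from the greedy bound of $2.56$ to $0.34$. At $\gamma=0.01$, it falls from $4.65$ to $0.56$.

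We prove two lower bounds. For every $k$ and $\gamma$, it is Unique Games-hard to beat $(f+1)/4$ (Theorem 8). For $k=1$, it is Small-Set Expansion-hard to beat $c(\gamma)f$ (Theorem 10). Juba and Li asked whether their approximation ratios are close to optimal; these results give tight bounds when the ratio is measured in features.

For $k\ge2$ and $\gamma<1/2$, our bounds differ by a factor of less than four. The lower bounds apply to algorithms that output a $k$-DNF. The algorithm's guarantee requires $f$ to be very large, and we make no claim about its practical performance.

**Relationship to other work** Reference class search is a form of partial red-blue set cover (Zhang, Mathew, and Juba 2017). The best general ratio we know of is $\tilde O(N^{1/3})$ for $N$ sets (Chlamtáč, Makarychev, and Vakilian 2023), which corresponds to $\tilde O(n^{k/3})$ here. Our factor is polynomially smaller once $n\ge s^{3+\Omega(1)}$. If *all* blue elements must be covered, a factor $f$ is achievable (Iwata and Nagano 2009) and is optimal under the Unique Games Conjecture (Khot and Regev 2008). Ghoshal and Lee (2022) study general constraint problems with a size constraint, up to factors that depend on the arity. That dependence is what we determine for our problem.

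Our rounding uses Gaussian threshold sets (Karger, Motwani, and Sudan 1998). It follows the approach of orthogonal separators with spreading constraints (Bansal et al. 2011; Louis and Makarychev 2016). The new ingredient is a sharp two-sided estimate for the rate at which these sets cover an element, which lets us mix thresholds optimally.

The lower bounds use distributions that agree on pairs, an idea found in Linial and Nisan (1990) and Austrin and Mossel (2009). Our reduction from expansion uses shuffled tuples of vertices, following Raghavendra and Steurer (2010). It adds a heavy free point, as Manurangsi (2017) does for densest at-least-$k$ subgraph, and one step adapts the induction of De, Mossel, and Neeman (2013). To pass from disjunctions to $k$-DNFs, we use the minimax proof of the dense model theorem (Gowers 2010; Reingold et al. 2008).

## Preliminaries

A point $x$ has $s$ features, each with a finite set of values. There is a Boolean attribute for each value of each feature, $n$ in total. We treat $k\le s$ as a constant. A *cell* is a term that fixes the values of $k$ distinct features, so every point lies in exactly $f=\binom sk$ cells. Every $k$-DNF is a union of cells. This remains true if its literals are arbitrary conditions on single features, such as thresholds.

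We use the weighted task of Hainline et al. (2019) and Juba and Li (2020), with losses scaled to $[0,1]$ and a $k$-DNF as output.

**Definition 1** *In* reference class search with slack $\gamma$ and factor $\alpha$, *we are given a query $x^*$ of positive probability, parameters $\mu,\epsilon_0,\delta\in(0,1]$, and independent examples $(x,w)$ with $w\in[0,1]$. Suppose that some $k$-DNF $h^*$ has $h^*(x^*)=1$, $\Pr[h^*]\ge\mu$, and $\mathbb E[w\mid h^*]\le\epsilon^*$. With probability $1-\delta$, we must return a $k$-DNF $h$ with*

$$h(x^*)=1,\qquad \Pr[h]\ge(1-\gamma)\mu,\qquad \mathbb E[w\mid h]\le\alpha\max\{\epsilon_0,\epsilon^*\}.$$

*Polynomial time means polynomial in $n$, $1/\mu$, $1/\epsilon_0$, and $1/\delta$.*

The combinatorial problem behind this task is the following.

**Definition 2** *A* red-blue instance of frequency $f$ *consists of a set $J$ of cells and $m$ elements. Each element $e$ has a red weight $r_e\in[0,1]$ and a blue weight $b_e\in[0,1]$. We identify $e$ with the set of at most $f$ cells in which it lies. A collection $S\subseteq J$* covers *$e$ if $S\cap e\neq\emptyset$. We write $R(S)$ and $B(S)$ for the total red and blue weight covered by $S$.*

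As is customary, we treat semidefinite programming and Gaussian sampling as exact.

## Red-blue set cover with bounded frequency

Throughout this section, we are given $M,C>0$ such that some $S^*$ has $B(S^*)\ge M$ and $R(S^*)\le C$. We delete every cell $j$ with $R(\{j\})>C$. We fix $\gamma\in(0,1/2]$ and $\eta\in(0,1/20)$, and assume that $f$ is sufficiently large in terms of $\eta$. The notation $o(\cdot)$ refers to $f\to\infty$ with $\eta$ fixed, and the constants in $O(\cdot)$ are absolute.

An example shows where the constant $1/4$ comes from. Consider two random subsets of $[f]$:

- $U^+$ is uniform among the $f$ singletons and $[f]$ itself.
- $U^-$ is a uniformly random subset with probability $4/(f+1)$, and is otherwise empty.

Each contains a given index with probability $2/(f+1)$, and a given pair with probability $1/(f+1)$. A method that sees only pairwise correlations cannot tell them apart. Yet $U^+$ is always nonempty, while $U^-$ is nonempty with probability less than $4/(f+1)$.

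Correlated rounding can match this factor, but the coverage it supplies may come from rare outcomes in which it selects a huge collection. Independent rounding supplies coverage reliably, at a higher price. The curve $c(\gamma)$ results from balancing the two.

### The relaxation and its rounding

Order the cells arbitrarily. We use vectors $v_j$ and $u_e$, and vectors $u_{ej}$ for $j\in e$. Write $p_j=\|v_j\|^2$, $y_e=\|u_e\|^2$, and $z_{ej}=\|u_{ej}\|^2$. The constraints are

$$p_j\le1,\qquad \sum_{j\in e}z_{ej}\le1,\qquad \sum_e r_ey_e\le C,\qquad \sum_e b_e\sum_{j\in e}z_{ej}=M,\tag{1}$$

$$\langle u_e,v_j\rangle=p_j,\qquad \langle u_{ej},v_j\rangle=z_{ej},\qquad \langle u_{ej},v_i\rangle=0\quad(i\in e,\ i<j),\tag{2}$$

$$\sum_e r_e\max_{i\in e}|\langle v_i,v_j\rangle|\le Cp_j.\tag{3}$$

Here (2) is imposed for all $e$ and $j\in e$, and (3) for all $j$. This is a semidefinite program. To see that it is feasible, let $v_j$ indicate that $j\in S^*$, let $u_e$ indicate that $S^*$ covers $e$, and let $u_{ej}$ indicate that $j$ is the first cell of $e\cap S^*$. Then scale everything by $\sqrt{M/B(S^*)}$.

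Fix a solution and discard the cells with $p_j=0$. A bar denotes normalization to unit length. Put $\rho_{ej}=p_j/y_e$ and $d_{ej}=z_{ej}/p_j$. By (2), we have $\langle\bar u_e,\bar v_j\rangle=\sqrt{\rho_{ej}}$, and $\langle\bar u_{ej},\bar v_j\rangle=\sqrt{d_{ej}}$ when $u_{ej}\ne0$. In particular, both ratios lie in $[0,1]$.

A cell is *big* if $p_j\ge\eta^2/f$, and *small* otherwise. A collection $A$ is *cheap* if $R(A)\le fC/\ln f$; singletons are cheap. A *profile* for $j$ is a nondecreasing, continuously differentiable function $\Omega_j:[0,1]\to[0,\infty)$ for which $\Omega_j(0)$ and $\Omega_j'$ are at most $p_j/\eta^2$. For a measure $\Lambda$ on collections of cells, $\Lambda(e)$ denotes the mass of the collections that cover $e$.

**Lemma 3** *Given profiles for the cells of $J'\subseteq J$, there is an efficiently samplable measure $\Lambda$ on subsets of $J'$, of polynomial total mass, that gives each singleton $\{j\}$ mass at least $\Omega_j(0)$ and satisfies, for every $e$,*

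$$\sum_{j\in e\cap J'}\Omega_j(d_{ej})\ \le\ \Lambda(e)\ \le\ \sum_{j\in e\cap J'}\Omega_j(1-\rho_{ej})+\eta fy_e .$$

*If all cells of $J'$ are big, then $\Lambda$ can be supported on cheap collections.*

**Proof:** Let $K=\eta^{-2}$, $\zeta=\eta^3/5$, and $L=\sqrt{2\ln f}$, and let $\bar\Phi$ be the standard Gaussian tail. For $\theta\in[\zeta,1-\zeta]$, $a\in[0,K]$, and a standard Gaussian vector $g$, put $\tau=L/\sqrt\theta$ and

$$A=\{j\in J':\ \langle g,\bar v_j\rangle\ge\tau\ \text{ and }\ \Omega_j'(\theta)>a\}.$$

Weight these outcomes by $d\theta\,da/\bar\Phi(\tau)$ times the law of $g$. The total mass is $f^{O(1/\zeta)}$, and the outcomes at level $\theta$ that contain $j$ have mass $\Omega_j'(\theta)\,d\theta$. To obtain $\Lambda$, add mass $\Omega_j(0)+\eta p_j/2$ to each singleton.

Let $\Pr_j$ denote probability conditioned on $\langle g,\bar v_j\rangle\ge\tau$. Under $\Pr_j$, this inner product is at most $\tau+1$ with probability $1-o(1)$, and the part of $g$ orthogonal to $v_j$ is still standard Gaussian. Hence, uniformly over unit vectors $u$,

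$$\Pr\nolimits_j\Big[\,\big|\langle g,u\rangle-\tau\langle\bar v_j,u\rangle\big|>\sqrt L\,\Big]=o(1).\tag{4}$$

*Lower bound.* Let $E_j$ be the event that $j$ is the last cell of $e$ with $u_{ej}\neq0$ and $\langle g,\bar u_{ej}\rangle\ge L$. These events are disjoint. Suppose that $\theta\le d_{ej}-\zeta$. Then $\tau\sqrt{d_{ej}}\ge L\sqrt{1+\zeta}$, so by (4), $\langle g,\bar u_{ej}\rangle\ge L$ with $\Pr_j$-probability $1-o(1)$. For each later cell $i$, the vector $u_{ei}$ is orthogonal to $v_j$. The probability that any later cell reaches $L$ is thus at most $f\bar\Phi(L)\le1/L$. So $\Pr_j[E_j]=1-o(1)$.

Integrating over $\zeta\le\theta\le d_{ej}-\zeta$, the outcomes that contain $j$ and satisfy $E_j$ have mass at least

$$\Omega_j(d_{ej})-\Omega_j(0)-(2\zeta K+o(1))p_j.$$

Since $2\zeta K=2\eta/5$, adding the singletons gives the lower bound, with $(\eta/10-o(1))p_j$ to spare for each cell.

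*Upper bound.* Call $j\in e\cap J'$ *far* at level $\theta$ if $\theta<1-\rho_{ej}+\zeta$, and *near* otherwise. The outcomes that contain $j$ as a far cell have mass at most $\Omega_j(1-\rho_{ej})-\Omega_j(0)+\zeta Kp_j$.

For a near cell, write $\bar v_j=\sqrt{\rho_{ej}}\,\bar u_e+\sqrt{1-\rho_{ej}}\,v_j^\perp$, where $v_j^\perp$ is a unit vector orthogonal to $u_e$. Let $\ell=L\sqrt{1-\zeta/2}$. Since $\tau\sqrt{1-\rho_{ej}}\le L\sqrt{1-\zeta}$, (4) shows that the outcomes that contain $j$ as a near cell and have $|\langle g,v_j^\perp\rangle|>\ell$ have mass $o(1)p_j$.

In every remaining outcome that covers $e$, some $j$ has $\langle g,\bar v_j\rangle\ge\tau$ and $|\langle g,v_j^\perp\rangle|\le\ell$. Cauchy–Schwarz then gives $\langle g,\bar u_e\rangle^2\ge\tau^2-\ell^2$. This event does not depend on $j$, and its probability is at most

$$2\exp\big(-(\tau^2-\ell^2)/2\big)=O(\tau)f^{1-\zeta/2}\,\bar\Phi(\tau).$$

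Only values $a\le Ky_e$ can contribute, because $p_j\le y_e$. So these outcomes have mass $o(f)y_e$. Including the singletons, the total excess over $\sum_j\Omega_j(1-\rho_{ej})$ is at most $(\eta/2+\eta/5+o(1))fy_e$.

*Cheapness.* Suppose that all cells of $J'$ are big. Fix $j$, $\theta$, and $a$, and condition on $\langle g,\bar v_j\rangle\in[\tau,\tau+1]$. If $i\in J'$ has $|\langle\bar v_i,\bar v_j\rangle|\ge\zeta/4$, then $|\langle v_i,v_j\rangle|\ge\zeta\eta p_j/(4\sqrt f)$. By (3), all such cells together cover red weight at most $4\sqrt fC/(\zeta\eta)$.

Since $\tau\ge L(1+\zeta/2)$, any other cell joins $A$ with probability at most

$$\bar\Phi\big(\tau(1-\zeta/4)-1\big)\le\bar\Phi\big(L(1+\zeta/8)\big)\le f^{-1-\zeta/4}.$$

By (1), the elements that lie in a big cell have total red weight at most $fC/\eta^2$, and each lies in at most $f$ cells. So the other cells cover expected red weight at most $f^{1-\zeta/4}C/\eta^2$. By Markov's inequality, $A$ is cheap with $\Pr_j$-probability $1-o(1)$. Replace every outcome that is not cheap by the empty collection. This loses mass $o(1)p_j$ per cell, which the lower bound can spare. ■

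### The algorithm

Let $z_e^+$ and $z_e^-$ be the sums of $z_{ej}$ over the big and the small cells of $e$, respectively. Call $e$ *light* if $z_e^+\le\eta$. Define

$$t=\frac1M\sum_{e\text{ light}}b_ez_e^-,\qquad X=\sum_{e\text{ light}}b_e\sum_{j\in e\text{ small}}p_j,\qquad d=\frac{tM}{(1+\eta)X},\qquad \lambda=\max\Big\{\frac14,\ \frac{(t-\gamma)d}{t}\Big\}.$$

If $t=0$, take $d=1/2$ and $\lambda=1/4$. In all cases $0<d<1$ and $1/4\le\lambda\le1$.

Let $\psi(a)=-\ln(1-a)$ for $0\le a\le1-\eta$, continued along its tangent for larger $a$. Then $\psi$ is convex, $\psi'\le1/\eta$, and $a\le\psi(a)\le-\ln(1-a)$ for $a<1$. We use the profiles

$$\Omega_j(\theta)=\frac{\psi(fp_j\theta)}{f}\ \ \text{ for big }j,\qquad\quad \Omega_j(\theta)=\frac{\lambda p_j}{1+\eta-\theta}\ \ \text{ for small }j.\tag{5}$$

> **Input:** a red-blue instance of frequency $f$, and $M,C,\gamma,\eta,\delta$
> **Output:** a collection of cells
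>
> 1. Solve (1)–(3). Apply Lemma 3 with the profiles (5) to the big cells, with cheap support, and separately to the small cells. Let $\Lambda$ be the sum of the two measures.
> 2. Replace $\Lambda$ by an empirical measure of the same total mass, formed from polynomially many samples.
> 3. Set $S_0=\emptyset$. While some cheap $A$ in the support of $\Lambda$ would increase $B(S_0)$ by at least $\eta^3M$, add it to $S_0$. If $B(S_0)$ reaches $M$, return $S_0$.
> 4. Form $S$ from $S_0$ by adding each $A$ in the support independently, with probability $1-\exp(-\Lambda(\{A\}))$. Accept $S$ if $B(S)\ge(1-\gamma-5\eta)M$.
> 5. Repeat step 4 $O\big(\frac{m}{\eta M}\log\frac2\delta\big)$ times. Return the accepted $S$ that minimizes $R(S)/B(S)$.
>
> **Algorithm 1:** Profile rounding

**Theorem 4** *Algorithm 1 runs in time polynomial in the size of the instance, $f$, $1/M$, $1/C$, and $\log(1/\delta)$. With probability $1-\delta$, it returns $S$ with*

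$$B(S)\ge(1-\gamma-5\eta)M\qquad\text{and}\qquad \frac{R(S)}{B(S)}\le\big(c(\gamma)+O(\eta)\big)f\,\frac CM .$$

**Proof:** Let $\Lambda^\circ$ be the restriction of $\Lambda$ to cheap collections. By Hoeffding's inequality, we may assume that step 2 changes every $\Lambda(e)$ and $\Lambda^\circ(e)$ by at most $\eta\min\{C,M\}/m$. This changes the expected weights computed below by at most $\eta\min\{C,M\}$.

Step 3 adds at most $\eta^{-3}+1$ cheap collections, so $R(S_0)\le\eta fC$. If that step returns, we are done. Otherwise, the collections drawn in step 4 cover $e$ with probability $1-\exp(-\Lambda(e))$.

*Red weight.* Suppose that $\lambda fy_e<1$. We have $p_j(1-\rho_{ej})=y_e\rho_{ej}(1-\rho_{ej})\le y_e/4\le\lambda y_e$. So $\Omega_j(1-\rho_{ej})\le\psi(\lambda fy_e)/f$ for a big cell. For a small cell, $\Omega_j(1-\rho_{ej})\le\lambda p_j/\rho_{ej}=\lambda y_e$. Both bounds are at most $-\frac1f\ln(1-\lambda fy_e)$. Therefore

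$$\Lambda(e)\le-\ln(1-\lambda fy_e)+2\eta fy_e,$$

and the drawn collections cover $e$ with probability at most $(\lambda+2\eta)fy_e$. This is trivially true when $\lambda fy_e\ge1$. Summing over $e$ gives

$$\mathbb E R(S)\le(\lambda+4\eta)fC.\tag{6}$$

*Blue weight.* By convexity and $\psi(0)=0$, the big cells contribute at least $\frac1f\sum_{j\in e\text{ big}}\psi(fz_{ej})\ge\psi(z_e^+)$ to $\Lambda^\circ(e)$. Alone, they cover $e$ with probability at least $\min\{z_e^+,1-\eta\}\ge(1-\eta)z_e^+$. An element that is not light has $z_e^-\le\eta^2\le\eta z_e^+$. Hence $\sum_eb_ez_e^+\ge(1-t)M/(1+\eta)$.

The small cells contribute at least $\sum_j\Omega_j(0)$ to $\Lambda^\circ(e)$, and at least $\sum_j\Omega_j(d_{ej})$ to $\Lambda(e)$, where $j$ ranges over the small cells of $e$. Both sums are at most $\eta$. If $e$ is light, a further contribution $\sigma\le\eta$ raises its probability of being covered to at least $1-\exp(-z_e^+-\sigma)\ge(1-\eta)(z_e^++\sigma)$.

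Now suppose $t>0$, and total the two sums over light elements with weights $b_e$. The first total is $\lambda X/(1+\eta)$. The average of $d_{ej}$ under the weights $b_ep_j$ is $(1+\eta)d$, so by Jensen's inequality the second total is at least $\lambda X/((1+\eta)(1-d))$.

Let $S^\circ\subseteq S$ consist of $S_0$ and the cheap collections drawn. Substituting $X=tM/((1+\eta)d)$, we obtain the following bounds, which also hold when $t=0$:

$$\mathbb EB(S^\circ)\ge\frac{1-\eta}{(1+\eta)^2}\Big(1-t+\frac{\lambda t}d\Big)M-\eta M\ \ge\ (1-\gamma-4\eta)M,\tag{7}$$

$$\mathbb EB(S)\ge(1-O(\eta))\,\Gamma M,\qquad\text{where }\ \Gamma=1-t+\frac{\lambda t}{d(1-d)}\ge1.\tag{8}$$

*The constant.* We claim that $\lambda/\Gamma\le c(\gamma)$. This is clear if $\lambda=1/4$, since $c(\gamma)\ge1/4$. Otherwise $t>\gamma$ and $\lambda=(t-\gamma)d/t$, and Hölder's inequality for three factors gives

$$\frac\Gamma\lambda=\big[(t-\gamma)+\gamma\big]\big[d+(1-d)\big]\Big[\frac{1-\gamma}{(t-\gamma)d}+\frac1{1-d}\Big]\ \ge\ \big((1-\gamma)^{1/3}+\gamma^{1/3}\big)^3.$$

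*Finding a good outcome.* Let $e,e'$ be elements not covered by $S_0$, and let $\Lambda^\circ(e,e')$ be the mass of the cheap collections that cover both. The events that $S^\circ$ covers them have covariance at most $\exp(-\Lambda^\circ(e))\,\Lambda^\circ(e,e')$. After step 3, we have $\sum_{e'}b_{e'}\Lambda^\circ(e,e')\le\eta^3M\Lambda^\circ(e)$. Using $a\exp(-a)\le1-\exp(-a)$, it follows that

$$\operatorname{Var}B(S^\circ)\le\eta^3M\,\mathbb EB(S^\circ).$$

By (7) and Chebyshev's inequality, $S$ is accepted with probability $1-O(\eta)$.

Let $Y$ equal $B(S)$ if $S$ is accepted, and $0$ otherwise. Then $\mathbb EY\ge\mathbb EB(S)-O(\eta)M$. By (6), (8), and the claim, $\mathbb ER(S)\le\alpha\,\mathbb EY$ for some $\alpha=(c(\gamma)+O(\eta))fC/M$. The variable $(1+\eta)\alpha Y-R(S)$ has mean at least $\eta\alpha\,\mathbb EY$ and never exceeds $2\alpha m$. It is therefore positive with probability $\Omega(\eta M/m)$. In that event $S$ is accepted and has the stated ratio. ■

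### Finding reference classes

**Theorem 5** *Fix $k$, $\gamma\in(0,1)$, and $\eta>0$. For all sufficiently large $s$, reference class search with slack $\gamma$ and factor $(c(\gamma)+\eta)\binom sk$ can be solved in polynomial time, using $O_{\gamma,\eta}\big(\frac{n^k+\log(1/\delta)}{\mu\epsilon_0}\big)$ examples.*

**Proof:** We may assume $\gamma\le1/2$. Since $c$ is continuous, it suffices to achieve slack $\gamma+O(\eta)$ and factor $(c(\gamma)+O(\eta))f$ for all small $\eta$.

There are at most $2^{n^k}$ unions of cells. By Chernoff's bound, with high probability our $m$ examples estimate $\Pr[h]$ within $\eta\max\{\Pr[h],\mu\}$, and $\mathbb E[wh]$ within $\eta\max\{\mathbb E[wh],\mu\epsilon_0\}$, for all such unions $h$.

Make each example an element with blue weight $1$ and red weight $w$. Run Algorithm 1 for every integer $M\in[1,m]$ and every $C=(1+\eta)^i\epsilon_0M\le2m$ with $i\ge0$, ignoring runs that fail. To each output, add the cell of least red weight among those that contain $x^*$. Among the results that cover at least $(1-\gamma-6\eta)\mu m$ examples, return the one of least average loss.

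Let $\epsilon=\max\{\epsilon_0,\epsilon^*\}$. In one run, $M\ge(1-\eta)\mu m$ is the number of examples in $h^*$, and $R(h^*)\le C\le(1+O(\eta))\epsilon M$. Some cell of $h^*$ contains $x^*$, so the added cell costs at most $C$. By Theorem 4, this run yields an eligible class of average loss at most $(c(\gamma)+O(\eta))f\epsilon+O(\epsilon)$. The last term is $O(\eta f\epsilon)$ for large $f$. The class we return is at least as good on the sample. Its empirical probability is $\Omega(\mu)$, so the estimates above transfer both guarantees to the distribution. ■

## A lower bound for every k

Our hard instances are *$f$-partite*. Their elements are tuples $v\in V^f$, a solution is a tuple $S=(S_1,\dots,S_f)$ of subsets of $V$, and $S$ covers $v$ if $v_i\in S_i$ for some $i$. These are the instances that arise for $k=1$ and $s=f$. From here on, $O(\cdot)$ may hide dependence on $f$ and $\gamma$.

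Given red and blue weights on points and constants $Q,\sigma>0$, we form a learning problem as follows. The query $x^*$ takes a new value in every feature. We give mass $Q$ to $(x^*,0)$, mass $b_x$ to $(x,0)$, and mass $\sigma r_x$ to $(x,1)$, and then normalize. A class that contains $x^*$ and covers weights $B$ and $R$ has

$$\text{mass }\ Q+B+\sigma R\qquad\text{and error }\ \frac{\sigma R}{Q+B+\sigma R}.\tag{9}$$

The distribution is explicit, so we can run a learning algorithm on it and evaluate the output exactly. A gap in the achievable error thus yields a randomized decision procedure.

We use the following theorem. An instance is a probability distribution over payoffs, each applied to a tuple of variables. The *basic SDP* assigns each payoff a distribution over the values of its variables. The one- and two-variable marginals of these distributions must be given by the inner products of a common system of vectors.

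**Theorem 6 (Raghavendra 2008)** *Fix a finite alphabet and a finite set of payoff functions with values in $[-1,1]$. Suppose that some instance has basic SDP value at least $a$ and optimum at most $a'$. Under the Unique Games Conjecture, for every $\xi>0$ it is NP-hard to distinguish instances of optimum at least $a-\xi$ from instances of optimum at most $a'+\xi$.*

A proof of the conjecture has recently been announced (OpenAI 2026); we keep it as a stated hypothesis.

For $k\ge2$, the $f$ cells of a point overlap heavily, since only $s$ values determine them all. The next lemma shows that they can nevertheless simulate any $f$-partite instance. We index the $f$ parts by the $k$-subsets $I$ of $[s]$.

**Lemma 7** *Fix $s$, $k$, and $\xi\in(0,1)$. Let $N$ be a sufficiently large polynomial in $|V|$, and choose maps $\phi_I:[N]^I\to V$ uniformly at random. For $v\in V^f$, let $X_v=\{x\in[N]^s:\phi_I(x_I)=v_I\text{ for all }I\}$. With probability at least $0.9$, every $X_v$ is nonempty, and for every $k$-DNF $h$ there is a random solution $S$ such that*

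$$\Big|\Pr_{x\in X_v}[h(x)=1]-\Pr[S\text{ covers }v]\Big|\le\xi\qquad\text{for all }v.$$

**Proof:** Fix $I$ and $a\in V$, and let $\nu_{I,a}=|V|\cdot\mathbf 1[\phi_I=a]$. A *cylinder* is a product $\prod_{i\in I}Z_i(x_{I\setminus\{i\}})$ of $0/1$-valued functions. There are at most $2^{kN^{k-1}}$ cylinders. Let $\mathcal K$ be the convex hull of the cylinders and their negatives, and write $\Psi_+=\max\{\Psi,0\}$.

The $N^k$ values of $\nu_{I,a}$ are independent, have mean $1$, and are at most $|V|$. We apply symmetrization, the contraction principle, and the maximal inequality for finitely many Rademacher sums (see Boucheron, Lugosi, and Massart 2013). They show that the nonnegative quantities

$$\sup_{\Psi\in\mathcal K}\mathbb E_x[(\nu_{I,a}-1)\Psi]\qquad\text{and}\qquad\sup_{\Psi\in\mathcal K}\mathbb E_x[(\nu_{I,a}-1)\Psi_+]$$

both have expectation $O(|V|\sqrt{k/N})$. By Markov's inequality and a union bound, with probability $0.9$ they are at most $\zeta=\xi/(4f|V|^f)$ for all $I$ and $a$.

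Write $1-h(x)=\prod_IF_I(x_I)$, where each $F_I$ is $0/1$-valued. By the minimax theorem,

$$\min_{0\le G\le1}\ \max_{\Psi\in\mathcal K}\mathbb E[(F_I\nu_{I,a}-G)\Psi]=\max_{\Psi\in\mathcal K}\mathbb E[F_I\nu_{I,a}\Psi-\Psi_+]\le\zeta .$$

Let $G_{I,a}:[N]^I\to[0,1]$ attain the minimum.

In $\mathbb E_x\prod_IF_I\nu_{I,v_I}$, replace the factors by $G_{I,v_I}$ one at a time. When replacing factor $I$, fix the features outside $I$. Every other factor ignores some feature in $I$, so their product is $|V|^{f-1}$ times a member of $\mathcal K$. The total change is therefore at most $f|V|^{f-1}\zeta\le\xi/4$.

The same argument, replacing each $\nu_{I,v_I}$ by $1$, gives $|\mathbb E_x\prod_I\nu_{I,v_I}-1|\le\xi/4$. So $X_v$ is nonempty. Dividing the two estimates shows that $\Pr_{x\in X_v}[h(x)=0]$ is within $\xi$ of $\mathbb E_x\prod_IG_{I,v_I}(x_I)$.

Finally, draw $x$ uniformly, and put each $a$ in $S_I$ independently with probability $1-G_{I,a}(x_I)$. The last expectation is exactly the probability that $S$ misses $v$. ■

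**Theorem 8** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $s$ and $k$ with $f=\binom sk\ge4$, and fix $\gamma\in(0,1)$. No polynomial-time algorithm solves reference class search with slack $\gamma$ and a constant factor $\alpha<(f+1)/4$.*

**Proof:** Use the alphabet $\{0,1\}^f$ and the two payoffs $\pm\bigvee_iZ_i[i]$, where $Z_i[i]$ is bit $i$ of argument $i$. An instance on variables $V$ is then an $f$-partite instance of total weight $1$. Positive payoffs are blue, negative payoffs are red, and the objective is $B-R$.

Apply the two payoffs to the same $f$ variables with equal weights. (Give each a private dummy argument, so that their scopes differ.) The optimum is $0$. For the SDP, set $Z_i$ to all ones if $i\in U$ and to all zeros otherwise. Use $U=U^+$ from our earlier example for the positive payoff, and $U=U^-$ for the negative one. The two distributions have the same one- and two-variable marginals, so the SDP value is at least $\frac12(1-\frac4{f+1})$.

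By Theorem 6, it is hard to distinguish the following cases:

- (yes) some $S$ has $B-R\ge\frac12(1-\frac4{f+1})-\xi$;
- (no) every $S$ has $B-R\le\xi$.

We may assume that the total blue weight is at most $(1+\xi)/2$, since otherwise covering everything rules out the second case. For small $\xi$, the solution in the first case then has $B\ge1/11$ and $R/B\le\frac4{f+1}+3\xi$.

Apply Lemma 7, and spread the weights of each $v$ uniformly over $X_v$. Use (9) with $Q=\sigma=\xi$ and target mass $1/11$. In the first case, take the $k$-DNF $\bigvee_I[\phi_I(x_I)\in S_I]$ together with a cell of $x^*$. It reaches the target and has error at most $\epsilon_0:=\sigma(\frac4{f+1}+3\xi)$. In the second case, every $k$-DNF has $R\ge B-2\xi$. Any class of mass at least $(1-\gamma)/11$ then has error at least $\sigma(1-O(\xi))$. For small $\xi$, this exceeds $\alpha\epsilon_0$. ■

## The optimal trade-off for disjunctions

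When $\gamma<1/2$, an algorithm can either find a class close to the target size or overshoot it. We show that the first choice is expensive, and that the second dilutes whatever error-free mass is available.

We use the Small-Set Expansion Hypothesis of Raghavendra and Steurer (2010) in the following form, which follows from Raghavendra, Steurer, and Tulsiani (2012, Appendix A.2). For all $\eta_0>0$ and $M_0\ge1$, there is $\beta<1/M_0$ for which it is NP-hard to distinguish these cases for a regular weighted graph:

- (yes) some set $W$ of measure $\beta$ is left by a random step with probability at most $\eta_0$;
- (no) every set of measure in $[\beta,M_0\beta]$ is left with probability at least $1-\eta_0$.

Here the step starts at a uniform vertex of the set.

**Lemma 9** *Assume the Small-Set Expansion Hypothesis. Fix $f\ge2$, $\rho\in(0,1/2]$, and $\xi\in(0,1)$. For some constant $P>0$, it is NP-hard to distinguish these cases for an $f$-partite instance whose red and blue weights each total at most $1$:*

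- *(yes) some $S$ has $B\ge(1-\xi)P$ and $R\le(1+\xi)P/f$;*
- *(no) every $S$ has $R\ge\rho^2B-\xi P$, and every $S$ with $B\le P/\xi$ has $R\ge(1-\rho)^2B-\xi P$.*

We prove Lemma 9 in the appendix.

**Theorem 10** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $k=1$, $s\ge2$, and $\gamma\in(0,1/2)$. No polynomial-time algorithm solves reference class search with slack $\gamma$ and a constant factor $\alpha<c(\gamma)s$.*

**Proof:** Let $\gamma_1=\gamma^{1/3}$ and $\gamma_2=(1-\gamma)^{1/3}$. Put $\rho=\gamma_1/(\gamma_1+\gamma_2)$ and $t=\gamma_1^2(\gamma_1+\gamma_2)$. Then $\rho<1/2$, $\gamma<t<1$, and

$$(1-\rho)^2\,\frac{t-\gamma}{1-\gamma}=\rho^2=c(\gamma)\,t.\tag{10}$$

Take the instance of Lemma 9 with $f=s$. Use (9) with $Q=(1-t)P/t$, $\sigma=\xi P$, and target mass $(1-\xi)P/t$. In the first case, some class reaches the target with error at most $\epsilon_0:=\frac{1+\xi}{1-\xi}\cdot\frac{\sigma t}{f}$.

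In the second case, a class with a $1-\gamma$ fraction of the target mass has $B\ge(t-\gamma-O(\xi))P/t$. If $B\le P/\xi$, then since $B/(Q+B)$ increases with $B$, its error is at least

$$\sigma\Big((1-\rho)^2\frac{t-\gamma}{1-\gamma}-O(\xi)\Big).$$

If $B>P/\xi$, then $Q=O(\xi)B$, and its error is at least $\sigma(\rho^2-O(\xi))$. By (10), both bounds are $(c(\gamma)f-O(\xi))\epsilon_0$. For small $\xi$, this exceeds $\alpha\epsilon_0$. ■

## Directions for future work

The remaining case is $k\ge2$ with $\gamma<1/2$, where the optimal constant lies between $1/4$ and $c(\gamma)$. Lemma 7 does not carry over the bound for small solutions in Lemma 9, because a small $k$-DNF may simulate a solution that is large with low probability. An algorithm might exploit the same effect. It can shrink a large class by fixing the value of one feature, and thereby keep many of the correlations among its cells.

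It would also be useful to obtain a comparable saving for moderate $s$, without a semidefinite program. Finally, our lower bounds do not exclude factors such as $s^{k/2}\operatorname{polylog}n$, which depend only weakly on the encoding.

## Appendix: proof of Lemma 9

**The instance.** Let $q=\rho/(4f)$ and $\nu=\xi/(10f)$. We define three laws for a *pattern* $U\subseteq[f]$:

- $\pi_0$ gives probability $q\rho$ to $[f]$, and $q(1-\rho)$ to each singleton.
- $\pi_1$, with probability $q/\rho$, includes each index independently with probability $\rho$.
- $\pi_2$ gives probability $q$ to $[f]$.

In each law, we give every singleton an additional probability $\nu q$. The remaining probability, which is at least $1/2$, goes to the empty set. All three laws have the same $\Pr[i\in U]$. The laws $\pi_0$ and $\pi_1$ also have the same $\Pr[i,j\in U]=q\rho$ for $i\ne j$.

We will choose small constants $p_0$, $\kappa$, and $a$, in that order. We then choose $M_0\ge2/(a^2\nu p_0)$, and finally a small $\eta_0\le\nu$. Let $\beta$ be given by the hypothesis. Put

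$$T=\lceil p_0/(q\beta)\rceil,\qquad p=q\beta T\in[p_0,2p_0],\qquad P=f(1-\rho)p.$$

Given a graph and a pattern law, generate multisets $X_1,\dots,X_f$ of vertices as follows. In each of $T$ independent rounds, draw a pattern $U$ and a uniform vertex $u$, called the *center*. For each $i\in U$, add an independent random neighbor of $u$ to $X_i$. Then add independent *noise* to each $X_i$, consisting of a Poisson number of uniform vertices with mean $\nu qT$.

The tuple $(X_1,\dots,X_f)$ is an element. Let $B$, $R_1$, and $R_2$ be the probabilities that it is covered under $\pi_0$, $\pi_1$, and $\pi_2$. We define the red weights by

$$R=\rho^2R_1+(1-2\rho)R_2.$$

To make the instance finite, merge all multisets above a large constant size into one value. This only restricts the possible solutions, and it changes the analysis of the yes case by an arbitrarily small amount. The instance then has polynomial size.

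**The yes case.** Let $S_i$ consist of the multisets that meet $W$. Under $\pi_0$, each round adds a vertex of $W$ with probability at least $f(1-\rho)q\beta$. So $B\ge1-\exp(-P)>(1-\xi)P$ for small $p_0$.

An element is covered only if a round with a nonempty pattern has its center in $W$, a step enters $W$ from outside, or the noise meets $W$. The last two events have probability at most $2f\eta_0p$ and $f\nu p$. Thus $R_1\le p/\rho+4f\nu p$ and $R_2\le p+4f\nu p$. It follows that $R\le(1-\rho+4f\nu)p<(1+\xi)P/f$.

**The no case: one round has little effect.** Fix $S$. For a multiset $Y$ of centers, let $F_i(Y)$ be the probability that $X_i\in S_i$ when $X_i$ consists of one random neighbor of each member of $Y$, together with noise. Let $\Delta(u)=F_i(Y+u)-F_i(Y)$. We claim that for all $i$ and $Y$,

$$\mathbb E_u|\Delta(u)|^3\le\kappa/T.\tag{11}$$

Let $\Delta_0(u)$ be the change in probability caused by inserting $u$ itself into $X_i$. Then $\Delta(u)$ is the average of $\Delta_0$ over the neighbors of $u$. Let $Z$ be the sum of $\Delta_0$ over the noise vertices. The noise multiplicities are independent Poisson variables, and a Poisson variable $N$ satisfies $\mathbb E[Ng(N)]=\mathbb E[N]\,\mathbb E[g(N+1)]$. Hence

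$$\operatorname{Cov}\big(\mathbf 1[X_i\in S_i],Z\big)=\nu qT\,\mathbb E\Delta_0^2=\operatorname{Var}Z.$$

By Cauchy–Schwarz, $\operatorname{Var}Z\le1/4$. So $\mathbb E\Delta^2\le\mathbb E\Delta_0^2\le\beta/(4\nu p)$.

The set on which $|\Delta|>a$ or $|\Delta_0|>a/2$ therefore has measure at most $M_0\beta$. Enlarge it to measure $\beta$ if it is smaller. From a vertex with $|\Delta|>a$, a random step stays in this set with probability at least $a/2$. The expansion of the set now gives $\Pr[|\Delta|>a]\le2\eta_0M_0\beta/a$. Consequently

$$T\,\mathbb E|\Delta|^3\le\frac a{4\nu q}+\frac{2\eta_0M_0p}{qa}.$$

Taking $a$ small, and then $\eta_0$ small, proves (11).

**All solutions.** Let $Y_i$ be the multiset of centers whose patterns contain $i$. The element is uncovered with probability $\mathbb E\prod_i(1-F_i(Y_i))$. Change the pattern law from $\pi_0$ to $\pi_1$ one round at a time. Given the other rounds, the product has the form

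$$\prod_i\big(a_i-\mathbf 1[i\in U]\,\Delta_i(u)\big),\qquad a_i\in[0,1].$$

Expand it. Terms with at most two factors $\Delta_i$ have the same expectation under both laws. By (11) and Hölder's inequality, the expectation of any other term changes by at most $\kappa/T$. Thus $|R_1-B|\le2^f\kappa\le\xi P$ for small $\kappa$. This gives $R\ge\rho^2B-\xi P$.

**Small solutions.** Suppose that $B\le\omega:=P/\xi$. The probability $\mu_i=\Pr[X_i\in S_i]$ is the same under all three laws, and $\mu_i\le B\le\sum_j\mu_j$. We work under $\pi_2$ and fix $i\ne j$. Consider the martingales

$$A_r=\omega+\mathbb E[F_i(Y_i)\mid\text{first }r\text{ rounds}],\qquad A_r'=\omega+\mathbb E[F_j(Y_j)\mid\text{first }r\text{ rounds}],$$

where we condition on centers and patterns only. Given the past, the next increment of $A$ is the centered version of $\mathbf 1[i\in U]\bar\Delta(u)$, where $\bar\Delta$ is an average of functions that satisfy (11). Its third absolute moment is at most $8\kappa/T$. The same holds for $A'$.

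The two increments have correlation at most $\varrho=1-\nu q/4$. To see this, we may assume that neither vanishes, and scale them to unit variance. The first equals a function $\varphi(u)$ if $i\in U$, and a constant $\varphi_0$ otherwise. The second equals a constant $\varphi_0'$ if $j\notin U$. The patterns $\emptyset$ and $\{i\}$ alone show that their mean squared difference is at least

$$\nu q\big[(\varphi_0-\varphi_0')^2+\mathbb E_u(\varphi(u)-\varphi_0')^2\big]\ \ge\ \tfrac{\nu q}2\,\mathbb E_u(\varphi(u)-\varphi_0)^2\ \ge\ \tfrac{\nu q}2 .$$

Let $\chi=1/(1+\varrho)>1/2$ and $H(A,A')=(AA')^\chi$. Expand $H$ to second order in one step of the martingales. The linear term has mean zero. Let $\varsigma$ and $\varsigma'$ be the standard deviations of the increments, divided by $A$ and $A'$ respectively. The quadratic term has mean at most

$$\tfrac12\chi H\big[(\chi-1)(\varsigma^2+\varsigma'^2)+2\chi\varrho\,\varsigma\varsigma'\big]=-\tfrac12\chi(1-\chi)H\,(\varsigma-\varsigma')^2\le0.$$

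The third derivatives of $H$ are bounded on $[\omega,1+\omega]^2$, so the remainder has mean $O_\omega(\kappa/T)$. Summing over the rounds,

$$\Pr[X_i\in S_i,\ X_j\in S_j]=\mathbb E[F_i(Y_i)F_j(Y_j)]\le\mathbb EH(A_T,A_T')\le(2\omega)^{2\chi}+O_\omega(\kappa).$$

The exponent $2\chi>1$ does not depend on $p_0$. By taking $p_0$ small and then $\kappa$ small, we make the right side at most $\xi P/f^2$. Bonferroni's inequality gives $R_2\ge\sum_i\mu_i-\xi P\ge B-\xi P$. Combining this with the bound on $R_1$,

$$R\ge(\rho^2+1-2\rho)(B-\xi P)\ge(1-\rho)^2B-\xi P.\qquad■$$

## References

Austrin, P., and Mossel, E. 2009. Approximation resistant predicates from pairwise independence. *Computational Complexity* 18(2).

Bansal, N.; Feige, U.; Krauthgamer, R.; Makarychev, K.; Nagarajan, V.; Naor, J.; and Schwartz, R. 2011. Min-max graph partitioning and small set expansion. In *Proc. FOCS*.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

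Chlamtáč, E.; Makarychev, Y.; and Vakilian, A. 2023. Approximating red-blue set cover and minimum monotone satisfying assignment. In *Proc. APPROX*. arXiv:2302.00213.

De, A.; Mossel, E.; and Neeman, J. 2013. Majority is stablest: Discrete and SoS. In *Proc. STOC*.

Ghoshal, S., and Lee, E. 2022. A characterization of approximability for biased CSPs. In *Proc. STOC*. arXiv:2201.04617.

Gowers, W. T. 2010. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.* 42(4).

Hainline, J.; Juba, B.; Le, H. S.; and Woodruff, D. P. 2019. Conditional sparse $\ell_p$-norm regression with optimal probability. In *Proc. AISTATS*.

Iwata, S., and Nagano, K. 2009. Submodular function minimization under covering constraints. In *Proc. FOCS*.

Juba, B. 2016. Learning abductive reasoning using random examples. In *Proc. AAAI*.

Juba, B., and Li, H. 2020. More accurate learning of $k$-DNF reference classes. In *Proc. AAAI*.

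Karger, D.; Motwani, R.; and Sudan, M. 1998. Approximate graph coloring by semidefinite programming. *J. ACM* 45(2).

Khot, S., and Regev, O. 2008. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.* 74(3).

Linial, N., and Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica* 10(4).

Louis, A., and Makarychev, Y. 2016. Approximation algorithms for hypergraph small-set expansion and small-set vertex expansion. *Theory of Computing* 12.

Manurangsi, P. 2017. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. arXiv:1705.03581.

OpenAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? In *Proc. STOC*.

Raghavendra, P., and Steurer, D. 2010. Graph expansion and the unique games conjecture. In *Proc. STOC*.

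Raghavendra, P.; Steurer, D.; and Tulsiani, M. 2012. Reductions between expansion problems. In *Proc. CCC*. arXiv:1011.2586.

Reingold, O.; Trevisan, L.; Tulsiani, M.; and Vadhan, S. 2008. Dense subsets of pseudorandom sets. In *Proc. FOCS*.

Zhang, M.; Mathew, T.; and Juba, B. 2017. An improved algorithm for learning to perform exception-tolerant abduction. In *Proc. AAAI*.
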